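# Spectral Gaps Decide the Best Scaling Law of SGD in Quadratically Parameterized Linear Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Theories of scaling laws usually predict the exponent of a learning curve from the decay rate $\alpha$ of the covariance spectrum and the decay rate $\beta$ of the signal. For stochastic gradient descent (SGD) on quadratically parameterized linear regression with $\alpha>\beta$, Ding, Zhang, Zhao and Fang (2025) obtained the rate $T^{-(2\beta-2)/(\alpha+\beta)}$ and proved it tight for their schedule. The information-theoretic rate is $T^{-(1-1/\beta)}$. We study how much of this gap can be closed by changing the step sizes, and find that $\alpha$ and $\beta$ do not determine the answer. For the spectrum $\lambda_i=i^{-\alpha}$, no step-size rule gains more than logarithmic factors, even if it is adaptive, unbounded and knows the ground truth. If each eigenvalue is rounded down to a power of a large constant $q^2$, a randomized rule improves the exponent for all $\alpha>\beta>1$. For $\beta\ge2$, the best exponent on the rounded spectrum is $1-1/\beta-\Theta(\log\log q/\log q)$.

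## 1 Introduction

Neural scaling laws describe a polynomial decay of the test error in the model size and the sample size (Kaplan et al., 2020). In solvable models, the exponent is computed from power-law assumptions on the spectrum and the target. These assumptions are stated up to constant factors, which are expected to affect only the prefactor.

Ding et al. (2025) carried out this program for a model with feature learning, the predictor $\langle\mathbf x,\mathbf v^{\odot2}\rangle$. They assume $\lambda_i\asymp i^{-\alpha}$ and $\lambda_i(\mathbf v_i^*)^4\asymp i^{-\beta}$. For $\alpha>\beta$, their excess risk after $T$ samples is $T^{-(2\beta-2)/(\alpha+\beta)}$ up to logarithms. This lies strictly between the rate $T^{-(\beta-1)/\alpha}$ of the linear model and the information-theoretic rate $T^{-(1-1/\beta)}$ (Zhang et al., 2024). They interpret the remaining gap as inherent to SGD.

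However, their lower bound covers one schedule with one peak step size. In this model a step multiplies each weight by a random factor. The mean logarithm of that factor can be negative for moderate steps, and it is only logarithmically large for huge steps. Small steps might therefore repair the damage done by large ones, so the usual stability threshold does not limit the step sizes one has to consider.

In this paper we allow every rule that chooses the step size before seeing the next sample. The table lists the resulting exponents $e$ in the rate $T^{-e}$. The *staircase* spectrum is $i^{-\alpha}$ rounded down to a power of $q^2$. For each fixed $q$ it satisfies the assumptions of Ding et al.

| Spectrum | Step sizes | Exponent |
|---|---|---|
| $\lambda_i\asymp i^{-\alpha}$ | schedule of Ding et al. | $\frac{2\beta-2}{\alpha+\beta}$ |
| $\lambda_i=i^{-\alpha}$ | best rule | $\frac{2\beta-2}{\alpha+\beta}$ |
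| staircase, $\beta\ge2$ | best rule | $1-\frac1\beta-\Theta\big(\frac{\log\log q}{\log q}\big)$ |
| staircase, $\beta<2$, $q$ large | best rule | strictly between $\frac{2\beta-2}{\alpha+\beta}$ and $1-\frac1\beta$ |

For example, when $\beta=2$, changing the eigenvalues by bounded factors moves the best exponent from $2/(\alpha+2)$ to nearly $1/2$.

Our contributions are the following:

- We prove a lower bound for all step-size rules. It matches the rate of Ding et al. on the exact power law. On every spectrum within a constant factor of that law, it excludes the information-theoretic exponent.
- We construct spectra and step sizes for which the same SGD recursion has a better exponent. For $\beta\ge2$, the two results determine the order of the remaining gap.

## 2 Related Works

**Linear Regression.** Geometric step decay was analyzed by Ge et al. (2019) and Wu et al. (2022), and SGD scaling laws by Lin et al. (2024). Li et al. (2026) optimize the schedule under a stability constraint, and Bordelon and Mori (2026) study optimal schedules for random features. These works concern models that are linear in their parameters.

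**Quadratic Parameterization.** The closest work is Ding et al. (2025), whose analysis already uses logarithms of the weights. Gradient noise is known to shrink weights in this model (HaoChen et al., 2021; Pillaud-Vivien et al., 2022; Andriushchenko et al., 2023). Ziyin et al. (2023) describe such effects through Lyapunov exponents. García Malaxechebarría et al. (2026) derive a high-dimensional limit for bounded deterministic schedules. We know of no earlier lower bound for this model that covers arbitrary step sizes.

**Large Step Sizes.** Spectral gaps allow acceleration by step sizes in convex optimization (Oymak, 2021; Goujaud et al., 2022; Kelner et al., 2022). We take from these works the idea of using one step size for each cluster of eigenvalues. Altschuler and Parrilo (2024) choose random step sizes that equalize an expected logarithmic contraction across curvatures, and obtain lower bounds from a dual distribution over curvatures. We use both ideas. Here the equalized quantity is the drift caused by gradient noise, which is set to zero. The largest steps that we assign to an eigenvalue $\lambda$ are of order $\lambda^{-1/2}$ rather than $\lambda^{-1}$.

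## 3 Set up

### 3.1 Notation

Write $L=\log T$, $m(h)=\min\{1,|h|\}$, $\log_+h=\max\{0,\log h\}$ and $\|X\|_\nu=(\mathbb E|X|^\nu)^{1/\nu}$. Positive constants $c,C$ may change between occurrences. Unless called absolute, they may depend on the fixed parameters $\alpha,\beta,\sigma,\kappa,q,p$ below, and on nothing else. Throughout, $T$ is sufficiently large.

An event holds *with overwhelming probability* (w.o.p.) if its failure probability decays faster than every power of $T$. Polynomially many such events with uniform bounds hold simultaneously w.o.p. By Markov's inequality, $|X|\le e\|X\|_{\lceil L^2\rceil}$ w.o.p.

### 3.2 Quadratically Parameterized Model

The response is $y=\sum_{i\ge1}\mathbf x_i(\mathbf v_i^*)^2+\xi$. A model $\mathbf v\in\mathbb R^M$ has risk and excess risk
$$\mathcal R_M(\mathbf v)=\mathbb E\Big(\sum_{i\le M}\mathbf x_i\mathbf v_i^2-y\Big)^2,\qquad \mathcal E(\mathbf v)=\mathcal R_M(\mathbf v)-\mathbb E\xi^2 .$$

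### 3.3 Data Distribution Assumptions

**Assumption 3.1.** Fix $\alpha>\beta>1$, $\sigma>0$ and $q,\kappa\ge1$.

- **[A1]** The covariates $\mathbf x_i\sim\mathcal N(0,\lambda_i)$ are independent.
- **[A2]** The noise $\xi\sim\mathcal N(0,\sigma^2)$ is independent of $\mathbf x$.
- **[A3]** $q^{-2}i^{-\alpha}\le\lambda_i\le i^{-\alpha}$ for all $i$.
- **[A4]** $\kappa^{-2}i^{-\beta}\le\lambda_i(\mathbf v_i^*)^4\le\kappa^2i^{-\beta}$ for all $i$.

**Remark 3.2.** This is the setting of Ding et al. with Gaussian noise and explicit constants. The case $q=1$ is the exact power law. For $q>1$, condition [A3] also holds for the *$q$-staircase*
$$\lambda_i=q^{-2k(i)},\qquad k(i)=\lceil\tfrac\alpha2\log_qi\rceil .$$

### 3.4 Algorithm

Given independent samples $(\mathbf x^t,y^t)$, SGD is the recursion
$$\mathbf v_i^t=\mathbf v_i^{t-1}(1-\eta_tr_t\mathbf x_i^t),\qquad r_t=\sum_{i\le M}\mathbf x_i^t(\mathbf v_i^{t-1})^2-y^t. \tag{1}$$
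Let $\mathcal F_t$ be generated by the first $t$ samples and any independent auxiliary randomness. A *step-size rule* is any sequence of real $\mathcal F_{t-1}$-measurable variables $\eta_t$. It may depend on $T$, $M$ and the data distribution.

We now define our rule for the staircase. Let $(Z,G)$ be jointly Gaussian with standard marginals and correlation $\rho$. Let $W>0$ be independent of them, with $W^{-2}\sim\chi^2_3$, so that $\mathbb EW^2=1$. Put
$$F(h,\rho)=\mathbb E\log|1-hWZG|,\qquad \varepsilon=\frac{2\log\log q}{\log q}.$$
Lemma A.1 provides absolute constants $0<h_-<1<h_+$ with $F(h_-,0)<0<F(h_+,0)$.

**Algorithm 1 (SGD with balanced step sizes).** Set
$$\mathbf v^0=\mathbf 1_M,\quad n=\lceil\alpha\log_qT\rceil,\quad N=\lfloor T/(8n+4)\rfloor,\quad K_0=k(M)-\lfloor\tfrac12\log_qN\rfloor .$$
For each *stage* $K=K_0,K_0-1,\dots,-n$:

1. For $|k|\le n$, set $\omega_k=q^{\varepsilon|k-K|}\,m(q^{K-k})^2$. Using Lemma A.2, choose $\theta_k\in[h_-,h_+]$ such that
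$$\sum_{|k|\le n}\omega_kF(\theta_kq^{k-j},0)=0\qquad\text{for all }|j|\le n. \tag{2}$$
2. Perform $N$ *rounds*. In each round, draw $k$ with probability proportional to $\omega_k$. Take three steps of size zero and record their residuals $r',r'',r'''$. Then take one step of size
$$\eta=\theta_kq^k\big/\sqrt{r'^2+r''^2+r'''^2}.$$

For $M\le T$ there are at most $2n+1$ stages, so at most $T$ samples are used. Any remaining steps have size zero. The rule does not use $\mathbf v^*$ or $\sigma$.

## 4 Convergence Analysis

Define
$$\gamma_*=\beta\quad\text{if }\beta\ge2,\qquad \gamma_*=\frac{2\alpha}{\alpha+2-\beta}\quad\text{if }\beta<2 .$$
Then $\beta\le\gamma_*<(\alpha+\beta)/2$. For $\beta<2$, the strict inequality is equivalent to $(\alpha-\beta)(\alpha+\beta-2)>0$.

**Theorem 4.1 (Upper bound).** Let Assumption 3.1 hold with the $q$-staircase, where $q$ exceeds an absolute constant and $50\alpha\varepsilon<1$. If $M\le T^{(1-50\alpha\varepsilon)/\gamma_*}$, then with probability $1-o(1)$ Algorithm 1 satisfies $\mathcal E(\mathbf v^T)\le CM^{1-\beta}$. For the largest such $M$,
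$$\mathcal E(\mathbf v^T)\le C\,T^{-(1-50\alpha\varepsilon)(\beta-1)/\gamma_*}.$$

**Theorem 4.2 (Lower bound).** There is an absolute constant $c_0>0$ with the following property. Let Assumption 3.1 hold, and suppose that either

1. $q=1$ and $\gamma=(\alpha+\beta)/2$; or
2. $p\in(0,1)$ satisfies $pq^p\le c_0$, and $\gamma=\beta+p(\alpha-\beta)/2$.

Then for every $M$, every step-size rule and every initialization $\mathbf v^0=v_0\mathbf 1_M$ with $|v_0|\ge\exp(-T^{1/\alpha})$,
$$\mathcal E(\mathbf v^T)\ge L^{-C}\,T^{-(\beta-1)/\gamma}$$
with probability $1-O(1/T)$.

For a fixed data distribution, define the *best exponent* $e^*$ as follows. It is the supremum of all $e$ such that, for every large $T$, some model size, rule and initialization allowed in Theorem 4.2 give $\mathcal E(\mathbf v^T)\le T^{-e}$ with probability at least $1/2$.

**Corollary 4.3.** Under Assumption 3.1, we always have $e^*<1-1/\beta$. Moreover:

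1. If $\lambda_i=i^{-\alpha}$, then $e^*=\frac{2\beta-2}{\alpha+\beta}$.
2. For the $q$-staircase with $q\ge q_0(\alpha,\beta)$, we have $e^*>\frac{2\beta-2}{\alpha+\beta}$.
3. If in addition $\beta\ge2$, then, with constants depending only on $\alpha$ and $\beta$,
$$c\,\frac{\log\log q}{\log q}\le1-\frac1\beta-e^*\le C\,\frac{\log\log q}{\log q}.$$

*Proof.* For every $q$, case 2 of Theorem 4.2 applies with a small $p>0$. This gives the first claim.

Corollary 4.2 of Ding et al. states that their schedule attains $\widetilde O(M^{1-\beta}+T^{-(2\beta-2)/(\alpha+\beta)})$ for large $M$, with probability at least $0.95$. Together with case 1 of Theorem 4.2, this gives part 1.

Theorem 4.1 gives part 2 and the right inequality in part 3. For the left inequality take $p=\varepsilon/4$. Then $pq^p=\log\log q/(2\sqrt{\log q})$, which tends to zero. ∎

**Remark 4.4.** Algorithm 1 is an existence result. It needs a very large $q$, and its intermediate weights can take extreme values. It also uses past residuals for normalization. We do not know whether a deterministic schedule achieves the same rate.

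## 5 Proof Sketch of Theorems 4.1 and 4.2

Both proofs use the following coordinates. Put $s_i=\sqrt{\lambda_i}$ and
$$a_i=s_i\mathbf v_i^2,\qquad b_i=s_i(\mathbf v_i^*)^2,\qquad \ell_i=\log|\mathbf v_i/\mathbf v_i^*| .$$
Then $b_i$ is within a factor $\kappa$ of $i^{-\beta/2}$. Writing $R=\mathcal R_M(\mathbf v)$, we have
$$R=\sigma^2+\sum_{i>M}b_i^2+\sum_{i\le M}(a_i-b_i)^2,\qquad \rho_i:=\frac{a_i-b_i}{\sqrt R}=\frac{b_i(e^{2\ell_i}-1)}{\sqrt R}. \tag{3}$$
In particular $\sum_i\rho_i^2\le1$.

Let $g_i^t=\mathbf x_i^t/s_i$ and $Z_t=r_t/\sqrt{R_{t-1}}$. Given $\mathcal F_{t-1}$, these variables are jointly Gaussian with standard marginals. The $g_i^t$ are independent, and $Z_t$ has correlation $\rho_i^{t-1}$ with $g_i^t$. By (1),
$$Y_i^t:=\ell_i^t-\ell_i^{t-1}=\log\big|1-\eta_t\sqrt{R_{t-1}}\,s_iZ_tg_i^t\big|. \tag{4}$$
The rest of this section is informal. Complete proofs are in the appendices.

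### 5.1 Upper Bound

The mean of (4) has a noise part, which is present even when $\rho_i=0$, and a signal part, which points toward $\ell_i=0$ for every positive step size. Equation (2) cancels the noise part at every eigenvalue. This is cheap on a staircase, because a step that is $q$ times too large moves $\ell_i$ by only about $\log q$.

Each $\ell_i$ is then a random walk with a restoring drift proportional to $R^{-1/2}$. The main work is to show that $R^{-1/2}$ is not too small on average. Each stage then localizes $\ell_i$ more precisely than the previous one, until the target accuracy is reached.

### 5.2 Lower Bound

Let $f(h)=\mathbb E\log|1-hG|$ for a standard Gaussian $G$. The key identity is $\int_0^\infty f(h)h^{-2}dh=0$. On the exact power law it yields a weighted sum of the $\ell_j$ that increases almost linearly with the size of a large step. No step decreases this sum by more than a polylogarithmic amount. A run that ends with bounded risk therefore has total truncated step length $\widetilde O(T)$.

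A second potential shows that fitting the coordinates near index $D$ requires total length about $D^{(\alpha+\beta)/2}$. Comparing the two bounds gives the result.

## 6 Conclusions

The scaling law of Ding et al. is optimal over all step-size rules on the exact power law. Under their assumptions it can nevertheless be improved by a power of $T$, and for $\beta\ge2$ its exponent can be brought arbitrarily close to the information-theoretic one. For $1<\beta<2$, our bounds do not determine the limit of the best exponent as $q\to\infty$.

## Appendix A Proofs of Upper Bound

### A.1 Balancing the Noise

All constants in this subsection are absolute.

**Lemma A.1.**

(a) The function $F(\cdot,0)$ is continuous and satisfies $|F(h,0)|\le C\log(1+h^2)$. It is negative for small $h>0$ and positive for large $h$.

(b) For $h>0$, we have $F(h,\rho)=F(h,0)-\rho\,\Gamma(h,\rho)$ with $0\le\Gamma(h,\rho)\le Cm(h)$. Moreover, $\Gamma(h,\rho)\ge ch$ for $h\le h_+$.

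*Proof.* (a) We have $F(h,0)=\mathbb Ef(hW|Z|)$ and $\mathbb E(WZ)^2=1$. Lemma C.2(a) gives $|f(h)|\le C\log(1+h^2)$, so the stated bound follows from Jensen's inequality. Dominated convergence gives continuity and $F(h,0)/h^2\to-1/2$ as $h\to0$. Since $f\ge\log_+-C_0$, we also have $F(h,0)\to\infty$ as $h\to\infty$.

(b) By (17), $hWZG$ has the law of $A(\rho+\cos\Theta)$, where $A=hWE$. Put $\mathrm{ach}(z)=\operatorname{arccosh}\max\{z,1\}$. The classical formula for the arcsine potential is
$$\mathbb E\log|z-\cos\Theta|=\mathrm{ach}(z)-\log2\qquad(z\ge-1).$$
Hence $F(h,\rho)=\mathbb E[\log(A/2)+\mathrm{ach}(1/A-\rho)]$. The decomposition therefore holds with
$$\Gamma(h,\rho)=\int_0^1\mathbb E\,\mathrm{ach}'(1/A-x\rho)\,dx,\qquad \mathrm{ach}'(z)=\frac{\mathbf 1_{z>1}}{\sqrt{z^2-1}}\ge0 .$$

On $\{A\le1/4\}$ the integrand lies between $A/2$ and $2A$. This event contributes at most $Cm(h)$. For $h\le h_+$ it contributes at least $\frac h2\mathbb E[WE;\,WE\le1/(4h_+)]=ch$.

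Given $W$, the density of $1/A$ at $z$ is
$$\frac{e^{-1/(hWz)}}{hWz^2}\le\min\{hW,1/z\}.$$
The first bound shows that $\{A>1/4\}$ contributes at most $h\,\mathrm{ach}(5)$. Thus $\Gamma\le Ch$.

It remains to show $\Gamma\le C$. If $|\rho|\le1/2$, only $z>1/2$ matters, and the second density bound shows that $\{A>1/4\}$ contributes at most $2\,\mathrm{ach}(5)$. If $|\rho|>1/2$, use $|\mathrm{ach}(z)-\mathrm{ach}(z-\rho)|\le\mathrm{ach}(2)$. ∎

**Lemma A.2.** If $q$ exceeds an absolute constant, then (2) has a solution in $[h_-,h_+]^{2n+1}$.

*Proof.* Each ratio $\omega_{k+1}/\omega_k$ equals $q^{-\varepsilon}$ or $q^{-(2-\varepsilon)}$. Hence, for $d\ge1$,
$$\omega_{j+d}\le q^{-\varepsilon d}\omega_j,\qquad \omega_{j-d}\le q^{(2-\varepsilon)d}\omega_j .$$
Using Lemma A.1(a) and $q^\varepsilon=\log^2q$, we get for every $\theta$ in the cube
$$\sum_{k\ne j}\frac{\omega_k}{\omega_j}|F(\theta_kq^{k-j},0)|\le C\sum_{d\ge1}\big(q^{-\varepsilon d}d\log q+q^{(2-\varepsilon)d}q^{-2d}\big)\le\frac C{\log q}.$$
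For large $q$, the $j$-th sum in (2) is therefore negative on the face $\theta_j=h_-$ and positive on the face $\theta_j=h_+$. By the Poincaré–Miranda theorem, a continuous map with these signs on opposite faces has a zero. ∎

### A.2 High-Probability Guarantees

Put $\Lambda=q^{2n\varepsilon}$, $Q=T^{3\alpha\varepsilon}$ and $S=M^{(\gamma_*-\beta)/2}\ge1$. Then $T^{2\alpha\varepsilon}\le\Lambda\le CT^{2\alpha\varepsilon}$. Since $N\ge cT/L$, the hypothesis on $M$ gives
$$\sqrt N\ge Q^8SM^{\beta/2}. \tag{5}$$

Consider the nonempty *blocks* $B_j=\{i\le M:k(i)=j\}$, where $0\le j\le n$. Let $i_j=\max B_j$. All indices in $B_j$ are within a constant factor of $i_j$. For block $j$ in stage $K$, define
$$H=H_{j,K}=m(q^{K-j}),\qquad \Delta=\Delta_{j,K}=Q\sqrt N\,H .$$
The choice of $K_0$ gives $N^{-1/2}\le q^{K_0}s_M\le qN^{-1/2}$. Consequently,
$$\Delta_{j,K_0}\ge Q,\qquad H_{j,K}\,i_j^{1-\beta/2}\le CS\quad\text{in every stage.} \tag{6}$$
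The second inequality is trivial for $\beta\ge2$. For $\beta<2$, let $I=MN^{-1/\alpha}$, which is at most $M^{1-\gamma_*/\alpha}$ by (5). Then
$$H\le C\min\{1,(I/i_j)^{\alpha/2}\}\le C(I/i_j)^{1-\beta/2},$$
and the inequality follows from $(1-\gamma_*/\alpha)(2-\beta)=\gamma_*-\beta$.

From now on time is counted in rounds. Quantities are evaluated at the start of a round, and $\mathbb E'$ denotes expectation given all earlier rounds. Let $Y_i$ be the increment of $\ell_i$ in the round. Define
$$V_j=\sum_{i\in B_j}a_i,\qquad P_j=\frac{\sum_{i\in B_j}a_i^2}{V_j\sqrt R},$$
and let $\bar Y_j$ be the increment of $\log V_j$.

**Lemma A.3.** In every round, for $i\in B_j$,
$$\mathbb E'Y_i=-\mu_i\rho_i\quad\text{with}\quad H/Q\le\mu_i\le QH, \tag{7}$$
$$\mathbb E'\bar Y_j\le-\frac HQP_j+QH\frac{i_j^{-\beta/2}}{\sqrt R}+QH^2. \tag{8}$$
With probability $1-o(1)$, the following holds for all blocks, coordinates and stages. The sums of $Y_i-\mathbb E'Y_i$ and of $\bar Y_j-\mathbb E'\bar Y_j$ over any interval of rounds within the stage have absolute value at most $\Delta$.

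*Proof.* The three recorded residuals are independent $\mathcal N(0,R)$ variables. Thus $Y_i=\log|1-hZg_i|$ with $h=\theta_kq^{k-j}W$. Here $h$ is independent of the earlier rounds and of $(Z,g)$.

The total weight satisfies $1\le\sum_k\omega_k\le CL\Lambda$. Also
$$\omega_km(q^{k-j})^2\le\Lambda\, m(q^{K-k})^2m(q^{k-j})^2\le\Lambda H^2,$$
and $\log(1+h)\le CL(1+W)m(q^{k-j})$. Hence
$$\mathbb E\,m(q^{k-j})^2\le CL\Lambda H^2,\qquad \mathbb E\log^2(1+h)\le CL^3\Lambda H^2. \tag{9}$$
The level $k=\min\{j,K\}$ has $\omega_k\ge1$ and $q^{k-j}=H$. It is drawn with probability at least $c/(L\Lambda)$. Together with (2), (9) and Lemma A.1(b), this proves (7). It also gives $\mathbb E[h;\,h\le1]\ge H/Q$.

Given $h$, the mean of $e^{\bar Y_j}=\sum_{i\in B_j}(a_i/V_j)(1-hZg_i)^2$ is at most $1-2h\bar\rho+3h^2$, where
$$\bar\rho=\sum_{i\in B_j}\frac{a_i\rho_i}{V_j}\in[-1,1],\qquad \bar\rho\ge P_j-\frac{Ci_j^{-\beta/2}}{\sqrt R}.$$
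By Jensen's inequality, the mean of $\bar Y_j$ given $h$ is at most $-2h\bar\rho+3h^2$ if $h\le1$, and at most $\log(6h^2)$ otherwise. Averaging over $h$ and using (9) proves (8).

Now let $X$ be $Y_i$ or $\bar Y_j$. We have $|\bar Y_j|\le2\max_{i\in B_j}|Y_i|$ and $|B_j|\le T$. So Lemma C.1(b) gives $\|X\|_{\lceil L^2\rceil}\le CL^4\log(1+h)$, conditionally on $h$ and the earlier rounds. Therefore $|X|\le L^5\log(1+h)$ w.o.p., and $\mathbb E'X^2\le L^{12}\Lambda H^2$.

There are $O(L^2)$ pairs $(j,K)$. By (9) and Markov's inequality, with probability $1-O(L^5/\Lambda)$, the sum of $\log^2(1+h)$ over the stage is at most $N\Lambda^2H^2$ for every pair. On these events, the realized and predictable quadratic variations of each of our martingales sum to at most $y=L^{13}N\Lambda^2H^2$.

Since $\Delta^2/y\ge T^{\alpha\varepsilon}$, Lemma C.3 with $x=\Delta/2$ and a union bound over all martingales and rounds finish the proof. ∎

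The rest of the argument is deterministic and takes place on the event of Lemma A.3. Within a stage, for any $y\ge0$,
$$\text{once }\ell_i\le y,\text{ we have }\ell_i\le y+2\Delta\text{ for the rest of the stage.} \tag{10}$$
To see this, consider the most recent time at which $\ell_i\le y$. The drift in the next round is at most $QH\le\Delta$. All later drifts are negative by (3) and (7), and the martingale part is at most $\Delta$. The same statement holds for $-\ell_i$.

### A.3 Analysis of One Stage

Put $\tau_j=(i_j/M)^{\beta/2}/(5q)$. Call block $j$ *active* in stage $K$ if $\Delta_{j,K}\ge\tau_j$.

**Lemma A.4.** Suppose that $|\ell_i|\le3q\Delta$ on the active blocks at the start of a stage. Suppose also that $|\ell_i|\le1$ on the other blocks throughout the stage. Then $|\ell_i|\le3\Delta$ on the active blocks at the end of the stage.

*Proof.* Unlabelled sums run over the rounds of the stage. Put $\mathcal T=\sum R^{-1/2}$, so that $\mathcal T\le N/\sigma$.

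**Step I: a lower bound on $\mathcal T$.** Let block $j$ be active. By (10), each $\ell_i$ with $i\in B_j$ changes by at most $C\Delta$ during the stage. The same then holds for $\log V_j$. Lemma A.3 gives
$$\Big|\sum\mu_i\rho_i\Big|\le C\Delta,\qquad \sum\mathbb E'\bar Y_j\ge-C\Delta. \tag{11}$$
The negative part of $\rho_i$ is at most $b_i/\sqrt R$. So (7) and (11) imply $\sum(\rho_i)_+\le CQ^2(\sqrt N+b_i\mathcal T)$. Since $a_i/\sqrt R\le(\rho_i)_++b_i/\sqrt R$ and $|B_j|\le i_j$,
$$\sum\frac{V_j}{\sqrt R}\le CQ^2\,i_j\big(\sqrt N+i_j^{-\beta/2}\mathcal T\big).$$
Likewise, (8) and (11) imply
$$\sum P_j\le CQ^2\big(\sqrt N+i_j^{-\beta/2}\mathcal T+HN\big).$$

Let $\|a\|_{B_j}$ be the Euclidean norm of $a$ on $B_j$, and put $X_j=\sum\|a\|_{B_j}/\sqrt R$. Note that $\|a\|_{B_j}^2/R=P_jV_j/\sqrt R$. By the Cauchy–Schwarz inequality, $X_j^2$ is at most the product of the last two bounds. Using (6) and then (5),
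$$X_j^2\le CQ^4\big(MN+\mathcal T^2+SM^{\beta/2}N^{3/2}+S\mathcal TN\big)\le CQ^4\big(Q^{-8}N^2+S\mathcal TN\big).$$

On inactive blocks $a_i\le e^2b_i$, so (3) gives $\sqrt R\le C+\sum_{j\text{ active}}\|a\|_{B_j}$. Dividing by $\sqrt R$ and summing over rounds gives $N\le C\mathcal T+\sum_{j\text{ active}}X_j$. There are $O(L)$ blocks, and hence
$$N^2\le CL^2Q^4\big(Q^{-8}N^2+S\mathcal TN\big).$$
It follows that $\mathcal T\ge N/(Q^5S)$.

**Step II: contraction.** Let $i$ lie in an active block $j$, and suppose that $\ell_i>\tau_j$ throughout the stage. We have $|e^{2\ell}-1|\ge\tau_j$ whenever $|\ell|\ge\tau_j$, and $b_i\tau_j\ge cM^{-\beta/2}$. By (3), (7) and (5),
$$\sum\mu_i\rho_i\ge\frac HQb_i\tau_j\mathcal T\ge\frac{cHN}{Q^6SM^{\beta/2}}\ge cQ\Delta .$$
This contradicts (11). Thus $\ell_i\le\tau_j$ at some time, and (10) gives $\ell_i\le\tau_j+2\Delta\le3\Delta$ at the end. The same argument applies to $-\ell_i$. ∎

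### A.4 Proof of Theorem 4.1

From one stage to the next, $\Delta_{j,K}$ decreases by a factor in $[1,q]$. The factor is exactly $q$ once $\Delta_{j,K}<1$. By (6), every block is active in the first stage. So the active stages of a block form a nonempty initial segment.

We verify the hypotheses of Lemma A.4 by induction over stages. In the first stage, $|\ell_i^0|\le CL\le Q\le\Delta$. Now consider a later stage $K$.

- If block $j$ is active, the previous stage ended with $|\ell_i|\le3\Delta_{j,K+1}\le3q\Delta_{j,K}$.
- If block $j$ is inactive, its last active stage had $\Delta<q\tau_j$ and so ended with $|\ell_i|\le3q\tau_j$. The later values of $\Delta$ are at most $\tau_j,\tau_j/q,\dots$. By (10), throughout the current stage,
$$|\ell_i|\le3q\tau_j+4\tau_j\le(i_j/M)^{\beta/2}\le1. \tag{12}$$

This completes the induction.

In the last stage $H\le q^{-n}\le1/N$, so (5) gives $\Delta\le Q/\sqrt N<\tau_j$ for every $j$. Thus (12) holds for all $i\le M$ at termination. It gives $|a_i-b_i|\le Cb_i|\ell_i|\le CM^{-\beta/2}$. By (3), $\mathcal E(\mathbf v^T)\le CM^{1-\beta}$. ∎

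## Appendix B Proofs of Lower Bound

Take $c_0=1/(3C_0)$, with $C_0$ from Lemma C.2. In case 1 of Theorem 4.2, set $p=1-1/L$. In both cases define
$$D=\lceil(TL^{C_1})^{1/\gamma}\rceil,\qquad J=\lceil D^{1-\beta/\alpha}\rceil,\qquad U=J^{\alpha/2},\qquad w_t=\eta_tr_t .$$
The constant $C_1$ is chosen last, and no other constant depends on it. We have $D^{(\alpha-\beta)/2}\le U\le CD^{(\alpha-\beta)/2}$. Therefore
$$U^pT^{1/\alpha}\le T,\qquad U^{1-p}D^{-(\alpha+\beta)/2}\le CD^{-\gamma}. \tag{13}$$
The first inequality uses $U^p\le CD^{\gamma-\beta}$ and $\beta/\gamma>1/\alpha$.

By [A3] and [A4], $|\mathbf v_i^*|$ is within a constant factor of $i^{(\alpha-\beta)/4}$. Fix an even constant $K_1\ge4$ such that $|\mathbf v_j^*|\ge e|\mathbf v_i^*|$ whenever $i\le2D$ and $j>K_1D/2$. If $M<K_1D$, then $\mathcal E\ge\sum_{i>M}b_i^2\ge cD^{1-\beta}$ and the theorem holds. So assume $M\ge K_1D$. Note that $J\le K_1D\le T$.

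Let $\mathcal G$ be the event that, for all $t\le T$ and $j\le K_1D$,
$$|Z_t|\le L,\qquad T^{-3}\le|g_j^t|\le L,\qquad |1-w_ts_jg_j^t|\ge T^{-3}.$$
By (4) and Lemma C.1(a), applied conditionally on $\mathcal F_{t-1}$, we have $\mathbb P(\mathcal G)=1-O(1/T)$.

### B.1 Part I: The Available Step Length

Let $\hat s_j=j^{-\alpha/2}$ and $\pi_j=\int_{\hat s_{j+1}}^{\hat s_j}s^{-p-1}ds$. Then $\pi_j\le Cj^{\alpha p/2-1}$ and $\sum_{j<J}\pi_j=(U^p-1)/p$.

**Lemma B.1.** With probability $1-O(1/T)$, for all $t\le T$,
$$\sum_{j<J}\pi_jY_j^t\ge\frac cL\min\{|w_t|,U\}^p-L^C .$$

*Proof.* **Step I: an integral inequality.** Put $\underline f=f$ in case 1, and $\underline f(h)=\log_+(h/q)-C_0m(h)^2$ in case 2. By Lemma C.2 and [A3], the following hold in both cases:

- $f(us_j)\ge\underline f(u\hat s_j)$ for $u\ge0$.
- $\underline f$ is locally Lipschitz, with $|h\underline f'(h)|\le Cm(h)^2$ almost everywhere.
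- $\underline f$ is negative on some interval $(0,h_0)$, is positive on $(h_0,\infty)$, and tends to infinity.

Let $\Psi(x)=\int_x^\infty\underline f(h)h^{-p-1}dh$. In case 1, Lemma C.2(d) gives
$$\Psi(0)=\int_0^\infty f(h)h^{-2}\big(h^{1/L}-h_0^{1/L}\big)dh\ge\frac cL,$$
because the integrand is nonnegative and is at least $c/L$ on $[2h_0,3h_0]$. In case 2,
$$\Psi(0)=\frac{q^{-p}}{p^2}-C_0\Big(\frac1p+\frac1{2-p}\Big)\ge\frac{C_0}p .$$
The function $\Psi$ increases on $[0,h_0]$. For $x\ge h_0$, integrating over $[2x,\infty)$ gives $\Psi(x)\ge cx^{-p}$. Thus $\Psi(x)\ge(c/L)\min\{1,x^{-p}\}$ for all $x$.

Writing $\bar u=\min\{u,U\}$, we obtain
$$\int_{1/U}^1\underline f(us)\frac{ds}{s^{p+1}}=u^p\Psi(u/U)-\int_1^\infty\underline f(us)\frac{ds}{s^{p+1}}\ge\frac cL\bar u^p-C\log(2+u). \tag{14}$$

**Step II: a fixed multiplier.** Fix a deterministic $w$ with $u=|w|\le T^{\alpha+4}$. Let $p'=p-\min\{p/2,1/(2\alpha)\}$. For $j<J$ we have $m(u\hat s_j)=m(\bar u\hat s_j)\le(\bar u\hat s_j)^{p'}$, and hence
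$$\pi_j\,m(u\hat s_j)\le C\bar u^{p'}j^{-3/4}.$$
On $[\hat s_{j+1},\hat s_j]$, the function $s\mapsto\underline f(us)$ varies by at most $Cm(u\hat s_j)/j$. So $\sum_{j<J}\pi_j\underline f(u\hat s_j)$ differs from the left side of (14) by at most $C\bar u^{p'}$.

The variables $\log|1-ws_jg_j^t|$ are independent over $j$ and have means $f(us_j)$. By Lemma C.1(c) and Lemma C.4, their $\pi$-weighted sum is within $L^C\bar u^{p'}$ of its mean w.o.p. Since $p-p'$ is bounded below, both errors can be absorbed. Thus, w.o.p.,
$$\sum_{j<J}\pi_j\log|1-ws_jg_j^t|\ge\frac cL\bar u^p-L^C. \tag{15}$$

**Step III: the actual multiplier.** By a union bound, (15) holds w.o.p. for all $t$ and all $w$ in a grid of mesh $T^{-\alpha-4}$ in $[-T^{\alpha+4},T^{\alpha+4}]$. Work on $\mathcal G$.

If $|w_t|\le T^{\alpha+4}$, rounding $w_t$ to the grid changes each logarithm by at most $2LT^{-\alpha-1}$. It therefore changes each side of (15) by $O(1)$.

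If $|w_t|>T^{\alpha+4}$, then $|w_ts_jg_j^t|\ge T/q$ for all $j<J$. Hence $Y_j^t\ge1$, and the weighted sum is at least $U^p-1$. ∎

### B.2 Part II: The Required Step Length

Let $\mathcal B=\{D+1,\dots,K_1D\}$ and $\varphi=\tanh^2$. Define the potential
$$\Phi_t=\frac1{|\mathcal B|}\sum_{i\in\mathcal B}\varphi(\ell_i^t).$$

**Lemma B.2.** With probability $1-O(1/T)$,
$$\Phi_T\ge\tfrac12L^{-9}-CL^2D^{-(\alpha+\beta)/2}\sum_{t\le T}\min\{|w_t|,U\}.$$

*Proof.* Put $h_t=w_tD^{-\alpha/2}$ and $e_i=s_iD^{\alpha/2}$, so that $e_i\in[c,1]$ for $i\in\mathcal B$. Then $Y_i^t=\log|1-h_te_ig_i^t|$. Call step $t$ *large* if $|h_t|>L^{-4}$, and *small* otherwise.

**Step I: w.o.p., every large step ends with $\Phi_t\ge L^{-9}$.** Condition on $\mathcal F_{t-1}$ and split $\mathcal B$ into two nearly equal parts. One of them, $\mathcal B'$, has $\sum_{i\in\mathcal B'}\rho_i^2\le1/2$. Given $(g_i^t)_{i\in\mathcal B'}$, the variable $Z_t$ is Gaussian with variance at least $1/2$. So on $\{|Z_t|\le L\}$, their joint density is at most $\sqrt2e^{L^2/2}$ times the product of the marginal densities. It therefore suffices to bound the failure probability by $e^{-cD}$ under the product law.

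Under that law, fix $Z_t$, which determines $h_t$, and suppose the step is large. The variables $\ell_i^t$, $i\in\mathcal B'$, are then independent. For $\delta\le1$, the event $|\ell_i^t|\le\delta$ confines $|g_i^t-1/(h_te_i)|$ to an interval $[y,ye^{2\delta}]$. If this is compatible with $|g_i^t|\le2$, then $y\le CL^4$. Consequently,
$$\mathbb P(|\ell_i^t|\le\delta)\le\mathbb P(|G|>2)+C\delta L^4\le\tfrac14\qquad\text{for }\delta=cL^{-4}.$$
By Hoeffding's inequality, at least half of $\mathcal B'$ has $|\ell_i^t|>\delta$, except with probability $e^{-cD}$. In that case $\Phi_t\ge cL^{-8}\ge L^{-9}$.

**Step II: small steps.** Uniformly in $\ell\in\mathbb R$ and $|x|\le1/2$,
$$\varphi(\ell+\log(1-x))=\varphi(\ell)-\varphi'(\ell)x+\varphi_2(\ell)x^2+O(|x|^3),\qquad \varphi_2=\tfrac12(\varphi''-\varphi').$$
The function $\varphi_2$ is bounded and continuous with $\varphi_2(0)=1$, so $\varphi_2\ge1/2-C\varphi$. By Lemma C.4, conditionally on $\mathcal F_{t-1}$, the average of $\varphi_2(\ell_i^{t-1})e_i^2((g_i^t)^2-1)$ over $\mathcal B$ is $O(1/L)$ w.o.p. On $\mathcal G$, the cubic remainder of a small step is $O(h_t^2/L)$.

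Hence there is a constant $c_1>0$ such that, on these events, every small step with $\Phi_{t-1}\le1/L$ satisfies
$$\Phi_t-\Phi_{t-1}\ge2c_1h_t^2-h_td_tZ_t-h_t\zeta_t, \tag{16}$$
where
$$d_t=\frac1{|\mathcal B|}\sum_{i\in\mathcal B}\varphi'(\ell_i^{t-1})e_i\rho_i^{t-1},\qquad \zeta_t=\frac1{|\mathcal B|}\sum_{i\in\mathcal B}\varphi'(\ell_i^{t-1})e_i\big(g_i^t-\rho_i^{t-1}Z_t\big).$$

The function $\varphi'(\ell)(e^{2\ell}-1)$ is bounded and $R\ge\sigma^2$. So (3) gives $|d_t|\le CD^{-\beta/2}$. On $\mathcal G$, the quantity $c_1h_t^2-h_td_tZ_t$ can be negative only when $|h_t|\le CLD^{-\beta/2}$. Therefore
$$c_1h_t^2-h_td_tZ_t\ge-CL^2D^{-\beta/2}\min\{|h_t|,D^{-\beta/2}\}\ge-CL^2D^{-(\alpha+\beta)/2}\min\{|w_t|,U\}.$$

Given $\mathcal F_{t-1}$ and $Z_t$, the variable $h_t$ is fixed, and $\zeta_t$ is a centered Gaussian with variance at most $C/D$. For a small constant $c$, the conditional mean of $\exp\{cD(h_t\zeta_t-c_1h_t^2)\}$ is thus at most one. By Markov's inequality and a union bound, w.o.p.
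$$\sum_{t_0<t\le T}(h_t\zeta_t-c_1h_t^2)\le\tfrac12L^{-9}\qquad\text{for all }t_0<T.$$

**Step III: the last excursion.** All initial weights are equal. By the choice of $K_1$, we have $|\ell_i^0|\ge1/2$ either on all of $(D,2D]$ or on all of $(K_1D/2,K_1D]$. Thus $\Phi_0\ge c$.

Let $t_0\le T$ be the last time with $\Phi_{t_0}\ge L^{-9}$. If $t_0=T$, we are done. Otherwise, every step $t>t_0$ is small by Step I. On $\mathcal G$ such a step also satisfies $\Phi_{t-1}\le\Phi_t+CL^{-3}\le1/L$. Summing (16) over $t>t_0$ and applying the last two displays proves the lemma. ∎

### B.3 Proof of Theorem 4.2

Work on the events of Lemmas B.1 and B.2. We may assume $\mathcal E(\mathbf v^T)\le1$. Then $a_j^T\le b_j+1\le C$, so for $j<J$,
$$\sum_{t\le T}Y_j^t=\log|\mathbf v_j^T/v_0|\le CL+T^{1/\alpha}.$$
Summing Lemma B.1 over $t$ and using the first part of (13) gives
$$\sum_{t\le T}\min\{|w_t|,U\}^p\le L^CT.$$
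By the second part of (13),
$$D^{-(\alpha+\beta)/2}\sum_{t\le T}\min\{|w_t|,U\}\le L^CTD^{-\gamma}\le L^{C-C_1}.$$
For large $C_1$, Lemma B.2 now gives $\Phi_T\ge L^{-9}/4$. Since $|e^{2\ell}-1|\ge|\tanh\ell|$,
$$\mathcal E(\mathbf v^T)\ge\sum_{i\in\mathcal B}b_i^2\big(e^{2\ell_i^T}-1\big)^2\ge cD^{1-\beta}\Phi_T\ge L^{-C'}T^{-(\beta-1)/\gamma}$$
for a constant $C'$. ∎

## Appendix C Auxiliary Lemmas

All constants in this appendix are absolute. Let $(Z,G)$ be jointly Gaussian with standard marginals and correlation $\rho=\cos\vartheta_0$. In polar coordinates, $Z=\varrho\cos\vartheta$ and $G=\varrho\cos(\vartheta-\vartheta_0)$. Hence
$$ZG\overset{d}{=}E(\rho+\cos\Theta), \tag{17}$$
where $E=\varrho^2/2$ is standard exponential and $\Theta$ is an independent uniform angle.

**Lemma C.1.** Let $X=G$ or $X=ZG$, with any $\rho\in[-1,1]$. For $h\in\mathbb R$, $\delta>0$ and $\nu\ge1$:

(a) $\mathbb P(|1-hX|\le\delta)\le C\delta$.

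(b) $\|\log|1-hX|\|_\nu\le C\nu^2\log(1+|h|)$.

(c) $\|\log|1-hG|-f(h)\|_\nu\le C\nu^2m(h)$.

*Proof.* The variable $\log|X|$ has a density bounded by one. For $X=ZG$ this follows from (17), since $\log E$ has such a density. This proves (a).

For (b), let $\Xi=\big|\log|1-hX|\big|\,\mathbf 1\{|1-hX|\le1/2\}$. Then
$$\big|\log|1-hX|\big|\le2\log(1+|hX|)+\Xi\le2(1+|X|)\log(1+|h|)+\Xi .$$
We have $\|X\|_{2\nu}\le C\nu$, and (a) gives $\|\Xi\|_{2\nu}\le C\nu$. Also $\Xi\le\Xi\min\{1,2|hX|\}$. The Cauchy–Schwarz inequality gives $\|\Xi\|_\nu\le C\nu^2m(h)$, which proves (b).

For $|h|\le1$, part (c) follows from (b). For $|h|\ge1$, write
$$\log|1-hG|=\log|h|+\log|1/h-G|. \tag{18}$$
The last term has exponential tails, uniformly in $|h|\ge1$. ∎

**Lemma C.2.** The even function $f(h)=\mathbb E\log|1-hG|$ has the following properties on $(0,\infty)$.

(a) $|f(h)-\log_+h|\le C_0m(h)^2$ for some $C_0\ge1$, and $f(h)/h^2\to-1/2$ as $h\to0$.

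(b) $|hf'(h)|\le Cm(h)^2$.

(c) $f$ has exactly one zero. It is negative before that zero and positive after it.

(d) $\int_0^\infty f(h)h^{-2}dh=0$.

*Proof.* By symmetry,
$$f(h)=\tfrac12\mathbb E\log|1-h^2G^2|=\frac1{h\sqrt{2\pi}}\int_0^\infty\log|1-x^2|\,e^{-x^2/(2h^2)}dx .$$
Differentiating the last expression gives $hf'(h)=\frac12\mathbb E[(G^2-1)\log|1-h^2G^2|]$.

For $h\le1$, Lemma C.1(b) with $X=G^2$ shows that $h^{-2}\log|1-h^2G^2|$ has bounded second moment. It converges pointwise to $-G^2$ as $h\to0$. This proves (a) and (b) for $h\le1$. For $h\ge1$, they follow from (18) and $\mathbb E(G^2-1)=0$.

The function $\log|1-x^2|$ has the sign of $x^2-2$. Therefore
$$he^{1/h^2}f(h)=\frac1{\sqrt{2\pi}}\int_0^\infty\log|1-x^2|\,e^{-(x^2-2)/(2h^2)}dx$$
is strictly increasing in $h$. Together with (a), this proves (c).

Finally, $x^{-2}\log|1-x^2|$ is integrable on $(0,\infty)$, with antiderivative
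$$\log\Big|\frac{1-x}{1+x}\Big|-\frac{\log|1-x^2|}x .$$
This antiderivative is continuous at $1$ and vanishes at $0$ and $\infty$, so the integral is zero. Fubini's theorem and the substitution $x=h|G|$ give (d). ∎

**Lemma C.3** (Bercu and Touati, 2008, Theorem 2.1). Let $(\mathcal M_t)$ be a square-integrable martingale with $\mathcal M_0=0$, realized quadratic variation $[\mathcal M]_t$ and predictable quadratic variation $\langle\mathcal M\rangle_t$. For all $x,y>0$,
$$\mathbb P\big(|\mathcal M_t|\ge x,\ [\mathcal M]_t+\langle\mathcal M\rangle_t\le y\big)\le2e^{-x^2/(2y)}.$$

**Lemma C.4** (Marcinkiewicz–Zygmund inequality). For independent centered variables $X_j$ and $\nu\ge2$,
$$\Big\|\sum_jX_j\Big\|_\nu\le C\sqrt\nu\,\Big(\sum_j\|X_j\|_\nu^2\Big)^{1/2}.$$
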